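\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\maxcov}{\emph{Max Coverage}}
\newcommand{\pcov}{\emph{Max Probability Cover}}
\newcommand{\probcover}{\emph{ProbCover}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}

\title{Max Probability Cover Through a Shattering Lens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coverage-based active learning spends its labels on the examples whose neighborhoods carry the most probability. Yehuda, Dekel, Hacohen and Weinshall formalized this task as \pcov\ and proved it NP-hard, using inversion in a sphere to realize every intersection pattern of a family of balls. We give a simpler proof, in which the distribution is uniform on the standard basis and each candidate example is a scaled sign vector. It needs one distance computation and no lemmas. Like the original, it encodes every instance of \maxcov\ and preserves the value of every solution. The construction also extends to the empirical distribution, where it shows that the $1-\frac1e$ guarantee of the greedy algorithm \probcover\ is optimal in unbounded dimension, unless $\mathrm{P}=\mathrm{NP}$.
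\end{abstract}

\section{Introduction}

When only a few examples can be labeled, much depends on which ones are chosen. Yehuda et al.~\cite{yehuda} proposed choosing them so that balls of a fixed radius around them capture as much of the data distribution as possible. They justified this objective with an error bound for the nearest-neighbor classifier. Their main theorem (Thm.~2 of \cite{yehuda}, so designated in their App.~A) says that optimizing it is NP-hard, which is why their algorithm \probcover\ proceeds greedily.

Their reduction from \maxcov\ fixes the balls first. Each element must then be placed inside exactly the right balls, and the distribution is built from these placements. We fix the elements first, at the standard basis vectors. The distribution then depends only on the number of elements, and the center of each ball is read directly from the set it represents.

Section~\ref{sec:pcov} contains the whole proof. In Section~\ref{sec:empirical} we extend it to the empirical distribution, and in Section~\ref{sec:duality} we compare it with the earlier constructions.

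\paragraph{Relation to prior art}
The closest work is \cite{yehuda}, from which we keep the choice of \maxcov\ as the starting problem. It contains the only proof we know that was written for this theorem; Bae et al.~\cite{bae}, for example, quote the result from there.

The geometric idea we use is classical. Sign vectors shatter the standard basis in the textbook computation of the VC dimension of halfspaces \cite[Thm.~9.2]{ssbd}. Balls shatter it as well, even when their radius is fixed \cite{dudley,bhusal}. Placing the elements in convex position and cutting out each set with a shape is also a familiar way to prove hardness; see, e.g., Har-Peled~\cite{harpeled}. Our contribution is to show that these ideas can replace all of the geometry in the original proof.

Hardness can also be derived from work on neighboring problems. Domination in unit disk graphs is NP-hard \cite{clark}, and maximum coverage by unit balls in $\R^3$ is APX-hard \cite{bhore}. These results bound the dimension, but need specially structured hard instances. Bhore et al.~\cite{bhore} also establish the threshold $1-\frac1e$ for boxes. In clustering, Awasthi et al.~\cite{awasthi} and Cohen-Addad et al.~\cite{ckl} embed graphs and uniform hypergraphs by indicator vectors. This is the shortest alternative route we know, and we discuss it in Section~\ref{sec:duality}. None of these geometric results is used in our proofs.

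\paragraph{Summary of contribution}
\begin{enumerate}[label=(\roman*)]
\item Prove the NP-hardness of \pcov\ from one identity, with an exact reduction from arbitrary \maxcov\ instances.
\item Extend the reduction to the empirical objective of \probcover, and deduce that its approximation ratio is optimal.
\end{enumerate}

\section{Theoretical Analysis}

We first recall where the objective comes from, and then prove that it is hard to optimize.

\paragraph{Notations}
Write $[n]=\{1,\dots,n\}$, and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. The closed Euclidean ball of radius $\delta$ about $x$ is $B_\delta(x)$. A finite set $L$ \emph{covers} the region $C(L,\delta)=\bigcup_{x\in L}B_\delta(x)$. For a family of sets $\cS$, we write $\bigcup\cS$ for the union of its members.

\subsection{From Generalization to Coverage}

Let $P$ be the data distribution, $f$ the true labeling, and $\hat f$ the 1-nearest-neighbor classifier of a labeled set $L$. Let $\pi(\delta)$ be the probability, for $x\sim P$, that $f$ is constant on $B_\delta(x)$. If $x$ is covered, its nearest labeled point lies in $B_\delta(x)$. If $f$ is also constant on that ball, then $\hat f(x)=f(x)$. A union bound gives
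\[
P\big(\hat f(x)\ne f(x)\big)\le \big(1-P(C(L,\delta))\big)+\big(1-\pi(\delta)\big).
\]
This is Thm.~1 of \cite{yehuda}, with their argument condensed. Only the first term depends on $L$, which leads to the following problem.

\subsection{Max Probability Cover}
\label{sec:pcov}

\begin{definition}[\pcov\ \cite{yehuda}]
Given a finite set $X\subset\R^d$, a distribution $P$ on $\R^d$, a radius $\delta>0$ and a budget $1\le b\le|X|$, choose $L\subseteq X$ of size $b$ to maximize $P(C(L,\delta))$.
\end{definition}

As in \cite{yehuda}, the dimension is part of the input. Our distributions are given explicitly, as finite lists of equally likely rational points.

\begin{definition}[\maxcov]
Given a family $\cS$ of $m$ distinct subsets of $[n]$ and a budget $1\le b\le m$, choose $\cS'\subseteq\cS$ of size $b$ to maximize $|\bigcup\cS'|$.
\end{definition}

\maxcov\ is NP-hard, since deciding whether its optimum equals $n$ is the NP-complete \emph{Set Cover} problem \cite{karp}. This is the only outside fact that the next proof uses.

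\begin{theorem}
\label{thm:main}
It is NP-hard to solve \pcov, even when $\delta=1$ and $P$ is uniform on the standard basis.
\end{theorem}

\begin{proof}
Take an instance $(\cS,b)$ of \maxcov\ on $[n]$, and let $P$ be uniform on $e_1,\dots,e_n$. For $S\subseteq[n]$, let $x_S\in\R^n$ have $u$-th coordinate $\frac1n$ if $u\in S$ and $-\frac1n$ otherwise. Since $\|x_S\|^2=\frac1n$,
\begin{equation}
\label{eq:key}
\|x_S-e_u\|^2=1+\tfrac1n-2\,x_S\cdot e_u=
\begin{cases}
1-\frac1n & \text{if } u\in S,\\[2pt]
1+\frac3n & \text{if } u\notin S.
\end{cases}
\end{equation}
Thus $e_u\in B_1(x_S)$ exactly when $u\in S$, and every $\cS'\subseteq\cS$ satisfies
\[
P\Big(\bigcup_{S\in\cS'}B_1(x_S)\Big)=\frac1n\,\Big|\bigcup\cS'\Big|.
\]
The pool $X=\{x_S:S\in\cS\}$ has one point per set and can be written down in polynomial time. An optimal choice of $b$ points from $X$ is therefore an optimal choice of $b$ sets from $\cS$.
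\end{proof}

\paragraph{Discussion}
As in \cite{yehuda}, the reduction keeps the budget, matches solutions one to one, and divides every value by the number of elements. No $e_u$ lies on the boundary of a ball, so the proof works for open balls too. Multiplying all points by $\delta$ gives the result for any prescribed rational radius $\delta>0$.

\subsection{Hardness for the Empirical Distribution}
\label{sec:empirical}

In practice \probcover\ takes $P$ to be uniform on the pool $X$ itself. Yehuda et al.\ observe that this is a special case of \maxcov, so greedy selection achieves ratio $1-\frac1e$ \cite{nemhauser}. Their hard instances are not of this form. Ours take this form once the basis vectors are added to the pool. This gives the following supplement to Thm.~\ref{thm:main}, proved in App.~\ref{app:empirical}.

\begin{proposition}
\pcov\ remains NP-hard when $P$ is uniform on $X$. Moreover, for every fixed $0<\varepsilon<\frac1e$, this case has no polynomial-time $(1-\frac1e+\varepsilon)$-approximation unless $\mathrm{P}=\mathrm{NP}$.
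\end{proposition}

Improving on the greedy ratio was left for future work in \cite[App.~D.1]{yehuda}. The proposition rules out any constant improvement when the dimension is unbounded, unless $\mathrm{P}=\mathrm{NP}$. The approximation schemes mentioned there concern fixed dimension.

\subsection{The Duality of the Reductions}
\label{sec:duality}

Both the original proof and the indicator embedding put the \emph{sets} on the coordinate axes, whereas we put the \emph{elements} there. Number the sets $S_1,\dots,S_m$ and let $I(u)=\{i:u\in S_i\}$.

\begin{enumerate}
\item \emph{Inversion} \cite{yehuda}. The set $S_i$ becomes the ball of radius $\frac12$ about $\frac12e_i\in\R^m$. One shows that $p\mapsto p/\|p\|^2$ carries coordinate halfspaces to these balls, deduces that every intersection pattern occurs, and builds a measure from points with the patterns $I(u)$. Our proof needs none of these steps. It also yields their intersection lemma: by (\ref{eq:key}) in dimension $m$, the point $\frac12x_I$ lies in the $i$-th ball exactly when $i\in I$.

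\item \emph{Indicator vectors} \cite{awasthi,ckl}. Adapted to our problem, this embedding sends $S_i$ to $e_i$ and $u$ to $\sum_{i\in I(u)}e_i$. Starting from \emph{Vertex Cover}, it would give bare NP-hardness about as briefly as our proof. It does not give the general reduction of \cite{yehuda}: the squared distances are $|I(u)|\mp1$, so no common radius works once two of the numbers $|I(u)|$ differ by two or more. A padding or normalization step is then required. Sign vectors all have the same length, so our proof has no such step.
\end{enumerate}

\section{Summary and Discussion}

The hardness of \pcov\ follows from the fact that unit balls can cut out any subset of the standard basis. One identity verifies this and gives an exact reduction from \maxcov. The same points show that the greedy ratio is optimal for the empirical objective, unless $\mathrm{P}=\mathrm{NP}$.

Our instances, like those of \cite{yehuda}, have growing dimension, and their covered and uncovered points lie at nearly the same distance from a center. They therefore say nothing about embeddings of low dimension, or about algorithms that may enlarge the radius by a constant factor.

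\appendix
\section*{Appendix}

\section{The Empirical Problem is Hard to Approximate}
\label{app:empirical}

For the second claim of the proposition we use Feige's theorem \cite{feige}: for every fixed $\eta>0$, \maxcov\ has no polynomial-time $(1-\frac1e+\eta)$-approximation unless $\mathrm{P}=\mathrm{NP}$.

\begin{proof}[Proof of the proposition]
Fix $0<\varepsilon<\frac1e$, and take a \maxcov\ instance with $m$ sets, not all empty. Delete the elements that lie in no set, and replace each remaining element by $K=\lceil 2m/\varepsilon\rceil>5$ copies. This takes polynomial time and multiplies the value of every solution by $K$. We may therefore assume that $\bigcup\cS=[n]$, that $n>5$, and that the optimum satisfies $\OPT\ge 2m/\varepsilon$.

Keep the budget $b$, set $\delta=1$, and let $P$ be uniform on the $m+n$ distinct points
\[
X=\{x_S:S\in\cS\}\cup\{e_1,\dots,e_n\}.
\]
The objective is $N(L)/(m+n)$, where $N(L)=|X\cap C(L,1)|$. In addition to (\ref{eq:key}), we have
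\[
\|x_S-x_T\|\le \frac{2}{\sqrt n}<1,
\qquad
\|e_u-e_v\|=\sqrt2>1\quad(u\ne v).
\]
The points representing an optimal subfamily thus cover all $m$ points $x_T$ and $\OPT$ basis vectors. Hence $\max_L N(L)\ge m+\OPT$.

Conversely, let $L\subseteq X$ have size $b$. Take the set $S$ for each $x_S\in L$, and some member of $\cS$ containing $u$ for each $e_u\in L$. Add further members if necessary to obtain a subfamily $\cS'$ of size $b$. A basis vector $e_u$ can be covered only by itself or by a point $x_S$ with $u\in S$, and in both cases $u\in\bigcup\cS'$. Therefore
\[
\Big|\bigcup\cS'\Big|\ge N(L)-m.
\]
An optimal $L$ thus gives an optimal $\cS'$ in polynomial time, which proves NP-hardness. If $L$ is a $(1-\frac1e+\varepsilon)$-approximation, then
\[
\Big|\bigcup\cS'\Big|
\ge\Big(1-\frac1e+\varepsilon\Big)\OPT-m
\ge\Big(1-\frac1e+\frac\varepsilon2\Big)\OPT,
\]
and Feige's theorem with $\eta=\varepsilon/2$ completes the proof.
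\end{proof}

\end{document}
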